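# Exact Conditions for the Convergence of Antisymmetric $U$-Processes in Hölder Spaces with Application to Tests for a Changed Segment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Račkauskas and Wendler proposed Hölder-weighted tests for a changed segment, based on $U$-statistics with antisymmetric kernels. We ask for which kernels and distributions their critical values are asymptotically correct. For independent, identically distributed data we give a complete answer, without assuming that the kernel is integrable. There are exactly two cases. In the first, the kernel is non-degenerate and may have infinite variance, whatever the weight. In the second, it is degenerate and the rescaled variance estimator has a random limit, which cancels from the statistic. We also show that $n^{3/2}$ and $n$ are the only normalizations under which the $U$-process can have an almost surely nonzero limit in a Hölder space, and we characterize the functional central limit theorem.

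## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent observations in a measurable space $(\mathbb S,\mathcal S)$, and that the hypothesis
$$H_0:\ P_{X_1}=\dots=P_{X_n}$$
is to be tested against a different distribution on an unknown segment of indices. This epidemic alternative goes back to Levin and Kline [15], and rank tests for it were studied by Gombay [9]. Račkauskas and Suquet [17] introduced Hölder weights of exponent $0<\gamma<1/2$ in order to detect short segments. For sums of centered iid variables $Z_i$, the cost of these weights is known exactly. By [16], the Hölderian invariance principle holds if and only if $t^pP(|Z_1|>t)\to0$, where
$$p=\frac{2}{1-2\gamma}.$$

Less is known for the $U$-processes of Csörgő and Horváth [2], which are built from a kernel $h$. For tests against a single change, Csörgő, Szyszkowicz and Wang [3] lowered the moment assumption on a non-degenerate kernel to order $4/3$, and to order $5/3$ for the studentized process. Dependent data are treated by Dehling et al. [4]. In Hölder spaces, Račkauskas and Wendler [18] proved convergence for antisymmetric kernels with a moment of order greater than $p$. They derived robust tests for a changed segment and tabulated the critical values. For one-sample $U$-processes with symmetric, possibly degenerate kernels, Giraudo [7] obtained Hölderian limit theorems under $t^pP(|h|>t)\to0$; see [8] for mixing data. These results give sufficient conditions on the kernel, and the order of integrability required in Hölder spaces tends to infinity as $\gamma\to1/2$.

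Our aim is to find all kernels and distributions for which the studentized statistic of [18] has the tabulated limit under $H_0$. Giné, Götze and Mason [5] answered the corresponding question for Student's statistic. In the non-degenerate case, it turns out that the exponent $p$ concerns only the Hoeffding projection of $h$, while a moment of order $4/(3-2\gamma)<2$ suffices for $h$ itself. The test is also valid for a class of degenerate kernels, to which the limit theorem of [18] assigns the limit zero. The main work is to prove that there is no third case.

We use several ideas from earlier work. Giné and Zinn [6] used randomization to deduce integrability from the convergence of degenerate $U$-statistics. Exceptional sets defined through conditional truncated moments appear in the strong laws of Zhang [19] and Latała and Zinn [14]. Bridge limits for exchangeable increments in the Skorokhod space are classical, see Billingsley [1] and Kallenberg [13].

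Section 2 states the main results, and Section 3 gives moment conditions and examples. Section 4 studies the row sums of the matrix $(h(X_i,X_j))$ and is the core of the paper. The functional limit theorems are proved in Section 5 and the results on the test in Section 6.

## 2 Studentized tests for a changed segment

Throughout, $X,Y,X_1,X_2,\dots$ are iid with law $P_X$, and $0<\gamma<1/2$. The kernel $h:\mathbb S^2\to\mathbb R$ is measurable and satisfies $h(x,y)=-h(y,x)$. We exclude only the trivial case in which $h(X,Y)=0$ almost surely. Put
$$h_{ij}=h(X_i,X_j),\qquad R_{n,i}=\sum_{j=1}^nh_{ij},\qquad V_n=\sum_{i=1}^nR_{n,i}^2,\qquad D_n=\max_{i\le n}|R_{n,i}|.$$
By antisymmetry,
$$U_{h,k}:=\sum_{i=1}^k\sum_{j=k+1}^nh_{ij}=\sum_{i=1}^kR_{n,i},\qquad 0\le k\le n.\tag{1}$$
Let $\mathcal U_{h,n}$ be the polygonal line with vertices $(k/n,U_{h,k})$. With $\rho_\gamma(t)=[t(1-t)]^\gamma$, the statistic of [18] and its studentized version are
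$$T_n(\gamma,h)=\max_{0\le k<m\le n}\frac{|U_{h,m}-U_{h,k}|}{\rho_\gamma((m-k)/n)},\qquad \widehat T_n(\gamma,h)=\frac{T_n(\gamma,h)}{V_n^{1/2}}.$$
We set $0/0=0$ everywhere. The quantity $n^{-3}V_n$ is the variance estimator proposed in [18]. The critical values given there are quantiles of
$$T_\gamma=\sup_{0\le s<t\le1}\frac{|B(t)-B(s)|}{\rho_\gamma(t-s)},$$
where $B$ is a standard Brownian bridge.

We write $Z\in L_0^{r,\infty}$ if $t^rP(|Z|>t)\to0$ as $t\to\infty$. This is equivalent to $\max_{i\le n}|Z_i|=o_P(n^{1/r})$ for iid copies $Z_i$ of $Z$.

**Definition 1.** Let $1/2<\alpha<3/2$ and
$$A_n=\big\{x\in\mathbb S:\ E[h^2(x,Y)\wedge n^{2\alpha}]>n^{2\alpha-1}\big\}.$$
We say that condition $(L_\alpha)$ holds if
$$nP(X\in A_n)\to0\quad\text{and}\quad n^2P\big(|h(X,Y)|>n^\alpha,\ X\notin A_n,\ Y\notin A_n\big)\to0.$$

Lemma 14 below shows that $(L_\alpha)$ is equivalent to
$$S_n:=\max_{i\le n}\Big(\sum_{j=1}^nh_{ij}^2\Big)^{1/2}=o_P(n^\alpha),\tag{2}$$
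and that it implies $E|h(X,Y)|<\infty$. The projection $h_1(x)=Eh(x,Y)$ is then defined for almost all $x$. We put $\sigma_h^2=Eh_1^2(X)$.

**Theorem 2.** *The convergence $\widehat T_n(\gamma,h)\xrightarrow{\mathcal D}T_\gamma$ holds if and only if one of the following conditions is satisfied:*

*(I) $(L_{3/2-\gamma})$ holds, $h_1(X)\in L_0^{p,\infty}$, and $\sigma_h>0$;*

*(II) $(L_{1-\gamma})$ holds and $h_1(X)=0$ almost surely.*

The same two cases govern the process. Let
$$\omega_\gamma(f,\delta)=\sup_{0<t-s\le\delta}\frac{|f(t)-f(s)|}{(t-s)^\gamma}.$$
The functions on $[0,1]$ with $\omega_\gamma(f,\delta)\to0$ as $\delta\to0$ form the separable Banach space $\mathcal H^o_\gamma$, with norm $\|f\|_\gamma=|f(0)|+\omega_\gamma(f,1)$.

Under (II) the kernel is square integrable, again by Lemma 14. Its integral operator on $L^2(P_X)$ is skew-symmetric, with nonzero eigenvalues $\pm\mathrm i\lambda_k$, $\lambda_k>0$. In this case we define $\zeta>0$ by
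$$\zeta^2=\sum_k\lambda_k^2\,(Z_k^2+Z_k'^2),$$
where the $Z_k,Z_k'$ are independent standard normal variables, independent of $B$.

**Theorem 3.** *Suppose that, for some positive and possibly random $a_n$, the process $a_n^{-1}\mathcal U_{h,n}$ converges in distribution in $\mathcal H^o_\gamma$ to an almost surely nonzero limit. Then (I) or (II) holds. Conversely, in $\mathcal H^o_\gamma\times\mathbb R$,*
$$\big(n^{-3/2}\mathcal U_{h,n},\,n^{-3}V_n\big)\xrightarrow{\mathcal D}(\sigma_hB,\sigma_h^2)\quad\text{under (I)},$$
$$\big(n^{-1}\mathcal U_{h,n},\,n^{-2}V_n\big)\xrightarrow{\mathcal D}(\zeta B,\zeta^2)\quad\text{under (II)}.$$
*In particular, if the $a_n$ are nonrandom, then $a_n\sim cn^{3/2}$ or $a_n\sim cn$ for some $c>0$.*

In the terminology of [18], the $(h,\gamma)$-FCLT holds if $n^{-3/2}\mathcal U_{h,n}$ converges in distribution in $\mathcal H_\gamma^o$ to a Gaussian process. Segments of length one decide whether it does.

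**Theorem 4.** *The following statements are equivalent:*

*(i) the $(h,\gamma)$-FCLT holds;*

*(ii) $D_n=o_P(n^{3/2-\gamma})$;*

*(iii) $(L_{3/2-\gamma})$ holds and $h_1(X)\in L_0^{p,\infty}$.*

*The limit is then $\sigma_hB$, where $\sigma_h=0$ is allowed.*

Beyond a critical weight, no fixed choice of critical values can make the test valid at all levels.

**Corollary 5.** *There is $\gamma^*=\gamma^*(h,P_X)\in[0,1/2]$ such that $\widehat T_n(\gamma,h)\xrightarrow{\mathcal D}T_\gamma$ for $0<\gamma<\gamma^*$, while $\widehat T_n(\gamma,h)$ is not bounded in probability for $\gamma^*<\gamma<1/2$.*

**Remark 6.** The assumption $\gamma>0$ is essential. Let $h(x,y)=x-y$, and let $X$ have infinite variance and lie in the domain of attraction of the normal law. Then the process converges to $B$ in $C[0,1]$, with a normalization that exceeds $n^{3/2}$ by an unbounded slowly varying factor; compare [3].

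Case (II) is a statement about the level only. It shows that these degenerate distributions need not be excluded from the hypothesis. It gives no consistency, since the drift $\int h_1\,dQ$ vanishes for every segment distribution $Q\ll P_X$. Our proofs use exchangeability and do not cover the mixing sequences considered in [18].

## 3 Moment conditions and examples

Condition $(L_\alpha)$ lies between two tail conditions. The exponent $2/\alpha$ comes from a single large entry of the matrix $(h_{ij})$, and the exponent $2/(2\alpha-1)$ from a single large row.

**Theorem 7.** *Let $1/2<\alpha<3/2$, $\alpha\ne1$. Let $r_-$ be the smaller and $r_+$ the larger of $2/\alpha$ and $2/(2\alpha-1)$. Then*
$$h(X,Y)\in L_0^{r_+,\infty}\ \Longrightarrow\ (L_\alpha)\ \Longrightarrow\ h(X,Y)\in L_0^{r_-,\infty}.$$

The proof is in Section 4.2. The exponents for the two cases of Theorem 2 are as follows.

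| | Condition on $h_1$ | Necessary for $h$ | Sufficient for $h$ |
|---|---|---|---|
| (I) | $0\ne h_1\in L_0^{p,\infty}$ | $1/(1-\gamma)$ | $4/(3-2\gamma)$ |
| (II) | $h_1=0$ | $2/(1-\gamma)$ | $2/(1-2\gamma)$ |

For $\gamma=0.4$ and a bounded nonzero projection, a moment of order $20/11$ suffices, whereas [18] requires an order greater than $10$. If $E|h(X,Y)|^p<\infty$, then Jensen's inequality and the table show that the test is valid with or without degeneracy. This covers all bounded kernels, for instance $\operatorname{sgn}\sin(x-y)$ for uniformly distributed directions.

All four exponents are optimal. To see this, attach an independent symmetric sign $\varepsilon$ to each observation and consider
$$h^{[c]}\big((x,\varepsilon),(y,\varepsilon')\big)=\varepsilon\varepsilon'h(x,y)+c(\varepsilon-\varepsilon').$$
This changes $S_n$ by at most $2|c|\sqrt n$, so it does not affect $(L_\alpha)$. For integrable $h$ the new projection is $c\varepsilon$. Hence the test with kernel $h^{[1]}$ has the limit $T_\gamma$ exactly when $h$ satisfies $(L_{3/2-\gamma})$. For $h^{[0]}$ the exact condition is $(L_{1-\gamma})$. It remains to give families of kernels for which $(L_\alpha)$ coincides with each of the two tail conditions.

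**Example 8.** Let $h(x,y)=x-y$ on $\mathbb R$, and choose $c$ with $P(|X|\le c)>1/2$. With probability tending to one,
$$\sqrt{n/2}\,\big(\max_{i\le n}|X_i|-c\big)\le S_n\le2\sqrt n\max_{i\le n}|X_i|.$$
By (2), $(L_\alpha)$ holds if and only if $X$, or equivalently $h(X,Y)$, belongs to $L_0^{2/(2\alpha-1),\infty}$.

**Example 9.** Let $X$ be uniform on $\mathbb R/\mathbb Z$ and $h(x,y)=f(x-y)$ with $f$ odd. Then $A_n$ is either empty or the whole circle, so $(L_\alpha)$ implies $h(X,Y)\in L_0^{2/\alpha,\infty}$. For $\alpha>1$ the converse is part of Theorem 7. For $\alpha<1$ it holds because $Eh^2(X,Y)<\infty$, which makes $A_n$ empty for large $n$.

These two families also show that the validity of the test is not determined by the laws of $h(X,Y)$ and $h_1(X)$, since $|f(X)|$ can have any law on $[0,\infty)$.

**Example 10.** Let $X$ be uniform on $[0,1]$ and $h(x,y)=\operatorname{sgn}(x-y)|x-y|^{-a}$ for $x\ne y$, where $0<a<1$. The projection is bounded and nonzero. We have $P(|h(X,Y)|>t)\sim2t^{-1/a}$, and the restriction $X,Y\notin A_n$ removes at most $4P(X\in A_n)t^{-1/a}$ of this probability. So $(L_\alpha)$ forces $a<\alpha/2$. Together with Theorem 7, this shows that the test has the limit $T_\gamma$ exactly for $a<(3-2\gamma)/4$. The moment condition of [18] covers $a<1/2-\gamma$.

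## 4 Row sums of the kernel matrix

By (1), the row sums are the increments of the process. We first determine when all of them are small.

**Theorem 11.** *Let $1/2<\alpha<3/2$. Then $D_n=o_P(n^\alpha)$ if and only if $(L_\alpha)$ holds and*
$$h_1(X)\in L_0^{1/(\alpha-1),\infty}\ \text{ if }\alpha>1,\qquad h_1(X)=0\text{ a.s. if }\alpha\le1.\tag{3}$$
*If these conditions hold and $\alpha>1$, then $\sigma_h<\infty$ and*
$$V_n^{1/2}=(n-1)\Big(\sum_{i=1}^nh_1^2(X_i)\Big)^{1/2}+o_P(n^\alpha).\tag{4}$$
*In particular, $n^{-3}V_n\to\sigma_h^2$ in probability.*

The proof needs some preparation.

### 4.1 Random subsamples

A row sum can be small through cancellation, so we also keep track of the row norms. Put
$$s_{n,i}=\sum_{j=1}^nh_{ij}^2,\qquad H_n=\sum_{i=1}^ns_{n,i},\qquad \Lambda_n=\max_{i\le n}(R_{n,i}^2+s_{n,i}),\qquad W_n=V_n+H_n.$$
For $J\subset\{1,\dots,n\}$ let $R_i(J)=\sum_{j\in J}h_{ij}$. We write $D(J),V(J),H(J),W(J)$ for the statistics computed from $(X_j)_{j\in J}$. Conditional probability and expectation given the sample are denoted by $P^*$ and $E^*$.

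**Lemma 12.** *(a) If $D_n=o_P(n^\alpha)$ with $\alpha>0$, then $\Lambda_n=o_P(n^{2\alpha})$.*

*(b) If $D_n^2/V_n\to0$ in probability, then $\Lambda_n/W_n\to0$ in probability.*

*Proof.* Let $J=\{j\le n:\varepsilon_j=1\}$, where the $\varepsilon_j$ are iid symmetric signs independent of the sample. Then
$$R_i(J)=\tfrac12\Big(R_{n,i}+\sum_{j\ne i}\varepsilon_jh_{ij}\Big)$$
does not depend on $\varepsilon_i$. It satisfies
$$E^*R_i(J)^2=\tfrac14(R_{n,i}^2+s_{n,i}),\qquad E^*R_i(J)^4\le3\big(E^*R_i(J)^2\big)^2.$$
Take an index $i$ at which $\Lambda_n$ is attained. The Paley–Zygmund inequality gives $P^*(R_i(J)^2\ge\Lambda_n/8)\ge1/12$, and therefore $P^*(D(J)^2\ge\Lambda_n/8)\ge1/24$. Moreover $E^*V(J)=W_n/8$, so $P^*(V(J)>6W_n)\le1/48$. Thus
$$P^*\big(D(J)^2\ge\Lambda_n/8,\ V(J)\le6W_n\big)\ge1/48.$$
For every $\epsilon>0$ it follows that
$$P(\Lambda_n>\epsilon n^{2\alpha})\le48\,P\big(D(J)^2>\epsilon|J|^{2\alpha}/8\big),$$
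$$P(\Lambda_n>\epsilon W_n)\le48\,P\big(D(J)^2>\epsilon V(J)/48\big).$$
Given $|J|=m$, the pair $(D(J),V(J))$ has the law of $(D_m,V_m)$. Since $|J|\to\infty$ in probability, both claims follow. $\square$

The next lemma turns a self-normalized condition into a deterministic growth bound. This is what allows us to work without any moment assumption.

**Lemma 13.** *If $D_n^2/V_n\to0$ in probability, then $W_n=O_P(n^{3+\kappa})$ for every $\kappa>0$.*

*Proof.* Fix $0<\eta<1/2$ and put $c_\eta=2(1+16/\eta)$. Choose an integer $K\ge2$ with $K^\kappa\ge c_\eta$. Let $m=\lfloor n/K\rfloor$, and let $J$ be a uniform $m$-element subset of $\{1,\dots,n\}$, independent of the sample. Both $\theta=m/n$ and $\theta'=(m-1)/(n-1)$ tend to $1/K$. Define
$$Q(J)=\sum_{i\in J}R_{n,i}^2,\qquad N(J)=\sum_{i\in J}\big(R_i(J)-\theta'R_{n,i}\big)^2.$$

For disjoint sets $I,I'$, the events $\{I\subset J\}$ and $\{I'\subset J\}$ have nonpositive covariance. Hence
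$$E^*Q(J)=\theta V_n,\qquad \operatorname{var}^*Q(J)\le\sum_iR_{n,i}^4\le\Lambda_nW_n,$$
$$E^*H(J)=\theta\theta'H_n,\qquad \operatorname{var}^*H(J)\le4\sum_is_{n,i}^2\le4\Lambda_nW_n.$$
By Lemma 12(b) and Chebyshev's inequality,
$$\theta V_n=Q(J)+o_P(1)W_n,\qquad\theta\theta'H_n=H(J)+o_P(1)W_n.\tag{5}$$

Given the sample and the event $\{i\in J\}$, the variable $R_i(J)$ is a sum of $m-1$ draws without replacement from $(h_{ij})_{j\ne i}$. Its mean is $\theta'R_{n,i}$ and its variance is at most $\theta's_{n,i}$. So $E^*N(J)\le\theta\theta'H_n$, and with probability at least $1-\eta/8$ we have $N(J)\le(8/\eta)\theta\theta'H_n$. On this event, (5) and the inequality $\theta'^2Q(J)\le2V(J)+2N(J)$ give
$$\theta\theta'^2W_n\le2V(J)+(1+16/\eta)H(J)+o_P(1)W_n.$$
Since $\theta\theta'^2\to K^{-3}$, there is $n_0\ge2K$ such that
$$P\big(W_n>c_\eta K^3W(J)\big)\le\eta/4,\qquad n\ge n_0.$$

By exchangeability, the same bound holds for every fixed $m$-element set $J$. We apply it to two disjoint sets, whose statistics are independent copies of $W_m$. This yields
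$$P(W_n>K^{3+\kappa}t)\le P(W_m>t)^2+\eta/2,\qquad n\ge n_0,\ t>0.\tag{6}$$
Choose $C$ such that $P(W_n>Cn^{3+\kappa})\le\eta$ for all $n<n_0$. Since $\eta^2+\eta/2\le\eta$, inequality (6) with $t=Cm^{3+\kappa}$ extends this bound to all $n$ by induction. $\square$

### 4.2 Truncation

**Lemma 14.** *Let $1/2<\alpha<3/2$. Then $(L_\alpha)$ is equivalent to $S_n=o_P(n^\alpha)$. If it holds, then $E|h(X,Y)|<\infty$ and*
$$\max_{i\le n}|R_{n,i}-(n-1)h_1(X_i)|=o_P(n^\alpha).\tag{7}$$
*If in addition $\alpha>1$, then*
$$\sum_{i=1}^n\big(R_{n,i}-(n-1)h_1(X_i)\big)^2=o_P(n^{2\alpha}),\tag{8}$$
*while if $\alpha<1$, then $Eh^2(X,Y)<\infty$.*

*Proof.* *Step 1: $S_n=o_P(n^\alpha)$ implies $(L_\alpha)$.* For $x\in A_n$, the sum
$$\sum_{j=n+1}^{2n}\big(1\wedge n^{-2\alpha}h^2(x,X_j)\big)$$
has mean $\mu>1$ and second moment at most $\mu^2+\mu\le2\mu^2$. By the Paley–Zygmund inequality, it is at least $1/2$ with probability at least $1/8$. Conditioning on $X_1,\dots,X_n$ gives
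$$P(S_{2n}^2\ge n^{2\alpha}/2)\ge\tfrac18\big[1-(1-P(X\in A_n))^n\big].$$
Hence $nP(X\in A_n)\to0$.

Next let $\nu$ count the pairs $i\le n<j\le2n$ with $|h_{ij}|>n^\alpha$ and $X_i,X_j\notin A_n$. Its mean $\lambda$ is the second quantity in Definition 1. For $x\notin A_n$ we have $P(|h(x,Y)|>n^\alpha)\le1/n$. Thus the terms of $E\nu^2$ in which two pairs share exactly one index sum to at most $2\lambda$, and $E\nu^2\le\lambda^2+3\lambda$. Therefore
$$P(S_{2n}>n^\alpha)\ge P(\nu>0)\ge\frac{\lambda}{\lambda+3},$$
and $\lambda\to0$.

*Step 2: decomposition of the kernel.* From now on assume $(L_\alpha)$. For $k\ge0$ let $b_k=2^{k\alpha}$ and $G_k=\mathbb S\setminus\bigcup_{l\ge k}A_{2^l}$. The sets $G_k$ increase, and
$$P(X\notin G_k)=o(2^{-k}),\qquad P\big(|h(X,Y)|>b_k,\ X,Y\in G_k\big)=o(4^{-k}).\tag{9}$$
For $x\in G_k$ we have
$$E[h^2(x,Y)\wedge b_k^2]\le b_k^22^{-k},\qquad P(|h(x,Y)|>b_k)\le2^{-k}.\tag{10}$$
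Put $f_{-1}=0$ and
$$f_k(x,y)=h(x,y)\mathbf 1\{x,y\in G_k,\ |h(x,y)|\le b_k\},\qquad d_k=f_k-f_{k-1}.$$
The kernels $d_k$ are antisymmetric, have disjoint supports and satisfy $|d_k|\le b_k$. They sum to $h(x,y)$ whenever $x$ and $y$ lie in $\bigcup_kG_k$, a set of full measure.

If $k\ge1$ and $d_k(x,y)\ne0$, then either one of $x,y$ lies outside $G_{k-1}$, or both lie in $G_{k-1}$ and $|h(x,y)|>b_{k-1}$. By (9) and (10), the function $v_k(x)=Ed_k^2(x,Y)$ therefore satisfies
$$\sup_xv_k(x)\le b_k^22^{-k},\qquad Ev_k(X)\le2P(X\notin G_{k-1})b_k^22^{-k}+b_k^2\,o(4^{-k})=o(b_k^24^{-k}).\tag{11}$$
For the same reason,
$$P(d_k(x,Y)\ne0)\le C2^{-k}\quad\text{for }x\in G_{k-1}.\tag{12}$$

*Step 3: moment bounds.* By (9) and (12), $P(d_k(X,Y)\ne0)\le C2^{-k}$. The Cauchy–Schwarz inequality and (11) give $E|d_k(X,Y)|\le Cb_k2^{-3k/2}$. This is summable because $\alpha<3/2$, so $h$ is integrable. If $\alpha<1$, then also $Eh^2(X,Y)=\sum_kEv_k(X)<\infty$.

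Let $\tau_k(x)=\mathbf 1_{G_k}(x)\,E|h(x,Y)-f_k(x,Y)|$. By (12) and Cauchy–Schwarz, $\tau_k\le C\sum_{l>k}(2^{-l}v_l)^{1/2}$. Minkowski's inequality, (11) and $\alpha<3/2$ yield
$$E\tau_k^2(X)=o(b_k^28^{-k}).\tag{13}$$

Fix $q\ge2$ with $q>1/(2\alpha-1)$. By (11),
$$\|v_l(X)\|_q=o\big(2^{l(2\alpha-1-1/q)}\big),\qquad E|d_l(X,Y)|^{2q}=o\big(2^{l(2q\alpha-2)}\big),$$
and both exponents are positive. Put $u_k(x)=Ef_k^2(x,Y)=\sum_{l\le k}v_l(x)$. Summing over $l\le k$, we obtain
$$Eu_k^q(X)=o\big(b_k^{2q}2^{-k(q+1)}\big),\qquad E|f_k(X,Y)|^{2q}=o(b_k^{2q}4^{-k}).\tag{14}$$

*Step 4: the rows.* Given $n$, choose $k$ with $2^{k-1}<n\le2^k$. Put $\mu_k(x)=Ef_k(x,Y)$ and
$$\widetilde R_i=\sum_{j\le n,\,j\ne i}\big(f_k(X_i,X_j)-\mu_k(X_i)\big),\qquad\widetilde s_i=\sum_{j\le n}f_k^2(X_i,X_j).$$
By (9), with probability tending to one, $X_i\in G_k$ and $h_{ij}=f_k(X_i,X_j)$ for all $i,j\le n$. On this event $s_{n,i}=\widetilde s_i$ and
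$$|R_{n,i}-(n-1)h_1(X_i)|\le|\widetilde R_i|+n\tau_k(X_i).$$
We apply Rosenthal's inequalities for centered and for nonnegative summands, conditionally on $X_i$. With (14) they give
$$\sum_{i=1}^n\big(E|\widetilde R_i|^{2q}+E\widetilde s_i^{\,q}\big)\le Cn\big(n^qEu_k^q(X)+nE|f_k(X,Y)|^{2q}\big)=o(n^{2q\alpha}).$$
By (13), $E\sum_{i\le n}n^2\tau_k^2(X_i)=o(n^{2\alpha})$. These two bounds prove $S_n=o_P(n^\alpha)$ and (7). If $\alpha>1$, then (11) gives
$$E\sum_{i=1}^n\widetilde R_i^2\le n^2\sum_{l\le k}Ev_l(X)=o(n^{2\alpha}),$$
which proves (8). $\square$

*Proof of Theorem 11.* If $D_n=o_P(n^\alpha)$, then $S_n=o_P(n^\alpha)$ by Lemma 12(a), so $(L_\alpha)$ holds. Under $(L_\alpha)$, relation (7) shows that $D_n=o_P(n^\alpha)$ is equivalent to $\max_{i\le n}|h_1(X_i)|=o_P(n^{\alpha-1})$, which is (3).

For $\alpha>1$ we have $1/(\alpha-1)>2$, so (3) gives $\sigma_h<\infty$. Relation (4) follows from (8) by the triangle inequality in $\mathbb R^n$. The last assertion follows from the law of large numbers. $\square$

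*Proof of Theorem 7.* Write $h$ for $h(X,Y)$, and suppose first that $h\in L_0^{r_+,\infty}$. Since $r_+\ge2/\alpha$, the second requirement of Definition 1 holds. If $\alpha>1$, then $r_+=2/\alpha<2$, and integration of the tail gives $E[h^2\wedge n^{2\alpha}]=o(n^{2\alpha-2})$. Markov's inequality yields $P(X\in A_n)=o(1/n)$.

If $\alpha<1$, then $r_+=2/(2\alpha-1)>2$. Put $u=n^{2\alpha-1}$. Every $x\in A_n$ satisfies $E[h^2(x,Y)\mathbf 1\{h^2(x,Y)>u/2\}]>u/2$. Hence
$$P(X\in A_n)\le\frac2uE\big[h^2\mathbf 1\{h^2>u/2\}\big]=o(u^{-r_+/2})=o(1/n).$$

Now assume $(L_\alpha)$, and use the notation from the proof of Lemma 14. If $\alpha>1$, put $t_k=b_k2^{-k/2}$. By (9) and (11),
$$P(|h|>t_k)\le P(h\ne f_k(X,Y))+t_k^{-2}\sum_{l\le k}Ev_l(X)=o(2^{-k})=o(t_k^{-r_-}).$$
If $\alpha<1$, then
$$P(|h|>b_k)\le b_k^{-2}\sum_{l>k}Ev_l(X)=o(4^{-k})=o(b_k^{-r_-}).$$
Both sequences of thresholds are geometric, so $h\in L_0^{r_-,\infty}$. $\square$

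### 4.3 The two cases

The next lemma follows from the usual finite rank approximation of degenerate kernels. For limit theorems of this kind with antisymmetric kernels, see Janson and Wichura [12].

**Lemma 15.** *If $Eh^2(X,Y)<\infty$ and $h_1(X)=0$ almost surely, then $EV_n=n(n-1)Eh^2(X,Y)$ and $n^{-2}V_n\xrightarrow{\mathcal D}\zeta^2$.*

*Proof.* The entries of a row are orthogonal, which gives the first claim. By the spectral theorem,
$$h(x,y)=\sum_k\lambda_k\big(\varphi_k(x)\psi_k(y)-\psi_k(x)\varphi_k(y)\big)\quad\text{in }L^2(P_X\otimes P_X),$$
where the $\varphi_k,\psi_k$ form a real orthonormal system. They are centered, because the operator annihilates constants.

Let $h^{(m)}$ be the sum over $k\le m$. Put $\Phi_k=n^{-1/2}\sum_{j\le n}\varphi_k(X_j)$ and $\Psi_k=n^{-1/2}\sum_{j\le n}\psi_k(X_j)$. The law of large numbers and the central limit theorem give
$$n^{-2}V_n(h^{(m)})=\frac1n\sum_{i=1}^n\Big(\sum_{k\le m}\lambda_k\big(\varphi_k(X_i)\Psi_k-\psi_k(X_i)\Phi_k\big)\Big)^2\xrightarrow{\mathcal D}\sum_{k\le m}\lambda_k^2(Z_k^2+Z_k'^2).$$
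The map $h\mapsto V_n(h)^{1/2}$ is a seminorm. By the first claim, $\sup_nn^{-2}EV_n(h-h^{(m)})\to0$ as $m\to\infty$. So we may let $m\to\infty$. $\square$

**Theorem 16.** *Put $M_n=n^\gamma D_n/V_n^{1/2}$. Then $M_n\to0$ in probability if and only if (I) or (II) holds. In that case $P(V_n>0)\to1$.*

*Proof.* Under (I), Theorem 11 gives $D_n=o_P(n^{3/2-\gamma})$ and $n^{-3}V_n\to\sigma_h^2>0$ in probability. Under (II), it gives $D_n=o_P(n^{1-\gamma})$, while Lemmas 14 and 15 give $n^{-2}V_n\xrightarrow{\mathcal D}\zeta^2>0$. This proves sufficiency and the last assertion.

Conversely, let $M_n\to0$ in probability. Then, for every $\alpha$,
$$V_n=O_P(n^{2\alpha})\ \Longrightarrow\ D_n=o_P(n^{\alpha-\gamma}).\tag{15}$$
Lemma 13 gives $V_n=O_P(n^{3+\gamma})$, and hence $D_n=o_P(n^{3/2-\gamma/2})$. By Theorem 11, $h$ is integrable and $n^{-3}V_n\to\sigma_h^2<\infty$ in probability. A second use of (15) gives $D_n=o_P(n^{3/2-\gamma})$. If $\sigma_h>0$, Theorem 11 now yields (I).

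Let $\sigma_h=0$, and put
$$\alpha_*=\inf\{\alpha:D_n=o_P(n^\alpha)\}\le3/2-\gamma.$$
Suppose that $\alpha_*\ge1$, and choose $\alpha\in(\alpha_*,\alpha_*+\gamma)$. Then $1<\alpha<3/2$, and (4) gives $V_n=o_P(n^{2\alpha})$. By (15), $D_n=o_P(n^{\alpha-\gamma})$, which contradicts the definition of $\alpha_*$.

Thus $D_n=o_P(n^\alpha)$ for some $\alpha\in(1/2,1)$. By Theorem 11 and Lemma 14, $h$ is square integrable, so $V_n=O_P(n^2)$ by Lemma 15. Now (15) gives $D_n=o_P(n^{1-\gamma})$, and Theorem 11 yields (II). $\square$

## 5 The double partial sum process

We use three known facts.

- A sequence $(\xi_n)$ in $\mathcal H^o_\gamma$ with $\xi_n(0)=0$ is tight if and only if
$$\lim_{\delta\to0}\limsup_{n\to\infty}P(\omega_\gamma(\xi_n,\delta)>\epsilon)=0\quad\text{for all }\epsilon>0;\tag{16}$$
see [10, 16].
- The expectation of a continuous convex function of a sum of draws without replacement is at most its value for draws with replacement [11, Theorem 4].
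- If $\sum_ia_{n,i}=0$, $\sum_ia_{n,i}^2=1$ and $\max_i|a_{n,i}|\to0$, then the polygonal partial sum process of a uniform random permutation of $a_{n,1},\dots,a_{n,n}$ converges to $B$ in $C[0,1]$ [1, Theorem 24.1].

The last fact has the following Hölderian version.

**Lemma 17.** *Let $a_{n,1},\dots,a_{n,n}$ be real numbers with sum zero, and let $\pi$ be a uniform random permutation. Let $\xi_n$ be the polygonal line with vertices $(k/n,\Sigma_k)$, where $\Sigma_k=\sum_{i\le k}a_{n,\pi(i)}$. Then*
$$E\|\xi_n\|_\infty^2\le16\sum_ia_{n,i}^2.\tag{17}$$
*If $\sum_ia_{n,i}^2\to v\in[0,\infty)$ and $n^\gamma\max_i|a_{n,i}|\to0$, then $\xi_n\xrightarrow{\mathcal D}\sqrt v\,B$ in $\mathcal H^o_\gamma$.*

*Proof.* The sequence $\Sigma_k/(n-k)$, $k<n$, is a martingale. With $m=\lfloor n/2\rfloor$, Doob's inequality gives
$$E\max_{k\le m}\Sigma_k^2\le16E\Sigma_m^2\le8\sum_ia_{n,i}^2.$$
Time reversal gives the same bound for $k>m$, and (17) follows. Convergence in $C[0,1]$ now follows from (17) if $v=0$, and from the third fact if $v>0$. It remains to check (16).

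Let $c>\sup_n\sum_ia_{n,i}^2$ and $\bar a_n=\max_i|a_{n,i}|$. By the second fact, Bennett's inequality applies to sums of draws without replacement. If $x>0$ and $x\ge p\bar a_n$, the summands are bounded by $x/p$, and we get
$$P(|\Sigma_{k+\ell}-\Sigma_k|\ge x)\le2\Big(\frac{e\,p\,c\,\ell}{nx^2}\Big)^p.$$
Fix $\epsilon>0$. For large $n$ we have $\epsilon n^{-\gamma}\ge p\bar a_n$, so we may take $x=\epsilon(\ell/n)^\gamma$ for every $\ell\ge1$. Since $p(1-2\gamma)=2$, the bound becomes $C_\epsilon(\ell/n)^2$.

Consider the dyadic blocks $((r-1)2^j,r2^j]\subset(0,n]$ of length $2^j\le\delta n$. Outside an event of probability at most
$$\sum_{j\ge0:\,2^j\le\delta n}\frac n{2^j}\,C_\epsilon\Big(\frac{2^j}n\Big)^2\le2C_\epsilon\delta,$$
the sum over every such block has absolute value at most $\epsilon(2^j/n)^\gamma$. An integer interval of length $\ell\le\delta n$ is a disjoint union of such blocks, with at most two of each length. Its sum is then at most $C_\gamma\epsilon(\ell/n)^\gamma$ in absolute value, where $C_\gamma=2/(1-2^{-\gamma})$.

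An arbitrary interval $[s,t]$ consists of a possibly empty grid interval and at most two pieces of length $u\le1/n$ on which $\xi_n$ is linear. The increment over such a piece is at most $nu\bar a_n\le n^\gamma\bar a_nu^\gamma$ in absolute value. Outside the exceptional event we therefore have
$$\omega_\gamma(\xi_n,\delta)\le C_\gamma\epsilon+2n^\gamma\bar a_n.$$
This proves (16). $\square$

To apply the lemma, let $\pi$ be independent of the data, and let $\mathcal U^\pi_{h,n}$ be computed from $X_{\pi(1)},\dots,X_{\pi(n)}$. By (1), its increments are $R_{n,\pi(i)}$, and they sum to zero. Since $V_n$ and $D_n$ are symmetric functions of the sample,
$$(\mathcal U^\pi_{h,n},V_n,D_n)\overset{\mathcal D}=(\mathcal U_{h,n},V_n,D_n).\tag{18}$$
Let $c_n=n^{-3/2}$ or $c_n=V_n^{-1/2}\mathbf 1\{V_n>0\}$. Suppose that $c_n^2V_n\to v$ and $n^\gamma c_nD_n\to0$ in probability, with $v$ constant. Applying Lemma 17 along almost surely convergent subsequences, we obtain
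$$E^*\Phi(c_n\mathcal U^\pi_{h,n})\to E\Phi(\sqrt v\,B)\quad\text{in probability}\tag{19}$$
for every bounded continuous function $\Phi$ on $\mathcal H^o_\gamma$.

*Proof of Theorem 4.* We have
$$n^\gamma D_n\le\omega_\gamma(\mathcal U_{h,n},1/n).\tag{20}$$
Hence (i) implies (ii) by (16). Statements (ii) and (iii) are equivalent by Theorem 11 with $\alpha=3/2-\gamma$, and they imply $n^{-3}V_n\to\sigma_h^2$ in probability. Then (18) and (19) with $c_n=n^{-3/2}$ give (i), with limit $\sigma_hB$. $\square$

*Proof of Theorem 3.* Suppose that $a_n^{-1}\mathcal U_{h,n}$ has an almost surely nonzero limit. With probability tending to one, $\mathcal U_{h,n}\ne0$ and
$$M_n=\frac{n^\gamma D_n}{a_n}\cdot\frac{a_n}{\|\mathcal U_{h,n}\|_\infty}\cdot\frac{\|\mathcal U_{h,n}\|_\infty}{V_n^{1/2}}.$$
The first factor is $o_P(1)$ by (16) and (20). The second is $O_P(1)$ by assumption, and the third is $O_P(1)$ by (17) and (18). Theorem 16 gives (I) or (II).

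Conversely, under (I) or (II), Theorem 16 allows us to use (19) with $c_n=V_n^{-1/2}\mathbf 1\{V_n>0\}$ and $v=1$. The limit in (19) is nonrandom, so $c_n\mathcal U^\pi_{h,n}$ converges to $B$ and is asymptotically independent of the sample. The joint limits now follow from (18), together with Theorem 11 in case (I) and Lemma 15 in case (II).

Finally, let $a_n$ be nonrandom. Put $\alpha=3/2$ in case (I) and $\alpha=1$ in case (II). Both $\|\mathcal U_{h,n}\|_\infty/a_n$ and $\|\mathcal U_{h,n}\|_\infty/n^\alpha$ have almost surely positive limits in distribution. Convergence of types, applied to their logarithms, shows that $a_n/n^\alpha$ has a finite positive limit. $\square$

## 6 Asymptotic distribution under the hypothesis

For continuous $f$ with $f(0)=f(1)=0$, put
$$F(f)=\sup_{0\le s<t\le1}\frac{|f(t)-f(s)|}{\rho_\gamma(t-s)},$$
and let $F_n(f)$ be the same supremum over multiples $s,t$ of $1/n$. Then $\widehat T_n(\gamma,h)=F_n(\mathcal U_{h,n}/V_n^{1/2})$ and $T_\gamma=F(B)$. For $t-s>1/2$ we bound $|f(t)-f(s)|$ by $|f(t)-f(1)|+|f(s)-f(0)|$, and for $t-s\le1/2$ we estimate directly. As in [18], this gives
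$$F_n(f)\le F(f)\le2^{1+\gamma}\|f\|_\gamma.\tag{21}$$

*Proof of Theorem 2.* Under (I) or (II), Theorem 3 gives $\mathcal U_{h,n}/V_n^{1/2}\xrightarrow{\mathcal D}B$ in $\mathcal H^o_\gamma$. The seminorms $F_n$ converge pointwise to $F$ and are equicontinuous by (21). Hence they converge uniformly on compact sets, and $\widehat T_n(\gamma,h)\xrightarrow{\mathcal D}T_\gamma$.

Conversely, assume that $\widehat T_n(\gamma,h)\xrightarrow{\mathcal D}T_\gamma$. Since $T_\gamma>0$ almost surely, $P(V_n=0)\to0$. Segments of length one give
$$M_n\le\widehat T_n(\gamma,h).\tag{22}$$
Thus $D_n/V_n^{1/2}=O_P(n^{-\gamma})$. By the third fact of Section 5 and the subsequence argument used for (19), the conditional law of $\xi_n=\mathcal U^\pi_{h,n}/V_n^{1/2}$ on $C[0,1]$ converges in probability to the law of $B$.

Let $\Pi$ be a finite set of rational pairs $0<s<t<1$, and let $F_\Pi$ be the version of $F$ restricted to these pairs. Define $F_{\Pi,n}$ by replacing $s,t$ with $\lfloor ns\rfloor/n,\lfloor nt\rfloor/n$. For large $n$ we have $F_{\Pi,n}\le F_n$. Also $F_{\Pi,n}(f_n)\to F_\Pi(f)$ whenever $f_n\to f$ uniformly, and $F_\Pi(B)$ has a continuous distribution function. By (18) and (22), for $x>0$,
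$$P(\widehat T_n(\gamma,h)\le x)\le E\big[\mathbf 1\{M_n\le x\}\,P^*(F_{\Pi,n}(\xi_n)\le x)\big]=P(M_n\le x)\,P(F_\Pi(B)\le x)+o(1).$$
Let $x$ be a continuity point of the distribution function of $T_\gamma$. We let $n\to\infty$ and then let $\Pi$ increase to the set of all rational pairs. This gives
$$P(T_\gamma\le x)\le P(T_\gamma\le x)\,\liminf_{n\to\infty}P(M_n\le x).$$
A centered Gaussian measure on a separable Banach space charges every ball around zero, so $P(T_\gamma\le x)>0$ by (21). Therefore $P(M_n\le x)\to1$. Since $x$ can be taken arbitrarily small, $M_n\to0$ in probability. Theorem 16 gives (I) or (II). $\square$

*Proof of Corollary 5.* Let $\gamma^*$ be the supremum of those $\gamma\in(0,1/2)$ for which $\widehat T_n(\gamma,h)=O_P(1)$, with $\gamma^*=0$ if there is none. The assertion for $\gamma>\gamma^*$ holds by definition. If $0<\gamma<\gamma^*$, then (22), applied with a suitable $\gamma'>\gamma$, gives
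$$n^\gamma D_n/V_n^{1/2}=O_P(n^{\gamma-\gamma'})=o_P(1).$$
Theorems 16 and 2 complete the proof. $\square$
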